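# The Ambiguity of a Missing Item in Collaborative Permutation Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ users rank $m$ items according to the rows of an unknown rank-$d$ matrix, and that one item is erased from one ranking. In how many positions can it be put back so that the rankings still have rank $d$? With numerical ratings, a single missing entry would be determined exactly. With rankings, we show that for random items and any fixed $n>d\ge2$ users in general position, the answer is
$$\exp\Big((1+o(1))\sqrt{2\ln\kappa\,\ln m}\Big).$$
Here $\kappa>1$ is an explicit geometric invariant of the users, equal to $d$ when $n=d+1$. Collaboration therefore reduces the cost of reinserting an item from $\log_2m$ comparisons to $\Theta(\sqrt{\log m})$, and no further. We also study which users help most. Equiangular tight frames are the worst possible panels, while $d$ pairs of near-twins bring $\kappa$ arbitrarily close to one.

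**Keywords:** Collaborative Ranking; Matrix Completion; Ambiguous Comparisons; Equiangular Tight Frames

## 1. INTRODUCTION

Inserting an item into a known ranking is the basic step of learning a permutation from comparisons. For a single permutation of $m$ items there are $m$ candidate positions, and binary search finds the right one with $\lceil\log_2m\rceil$ queries.

When many people rank the same items, we can hope to do better. Wang, Srebro and Evans [18] model their permutations as the row orders of a low-rank matrix whose item features are not given. Following Jamieson and Nowak [10], they call a comparison *ambiguous* if it cannot be inferred from those already made. We ask how much ambiguity the low-rank model leaves in the most favorable case. Every respondent in a survey has ranked every option, except that one respondent skipped one option. How much do we know about the skipped answer?

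More formally, let $N$ be the number of positions of the skipped item that are consistent with some matrix of rank at most $d$. If $n\le d$, then $N=m$. If $n>d$, one might expect $N$ to be polylogarithmic, since each of the other users places the item between two close neighbors. One might instead expect a power of $m$, since the features of those neighbors are unknown too. The truth lies strictly between the two.

The following heuristic explains the rate. To move the skipped item by $K$ positions, we must move its score for some other user by about $K/\kappa$ positions. That user's order is fixed, so about $K/\kappa$ neighbors are pushed along. Each of them pushes about $K/\kappa^2$ items in other rankings, and so on. The cascade involves about $\exp(\ln^2K/(2\ln\kappa))$ items, and it meets no obstruction until this number reaches $m$.

Section 3 states the model and Section 4 defines $\kappa$. In Section 5 we prove matching upper and lower bounds, and then identify the extreme panels of users.

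**Notation.** Let $[n]=\{1,\dots,n\}$ and $\ell=\ln m$. Positive constants $c,C$ do not depend on $m$ and may change from line to line. "With high probability" (whp) means with probability tending to one as $m\to\infty$.

## 2. RELATED WORK

**Collaborative ranking.** The guarantees of [18] and of later work on preference completion [8, 16] bound an average loss. They do not say which individual comparisons are forced. The closest recent results give entrywise error bounds and confidence statements for ranks [6, 13]. They assume a known noise model, which makes numerical score differences identifiable. Here only the orders are observed.

**Active ranking.** With known features in a fixed dimension, querying only ambiguous pairs sorts $m$ items with $O(\log m)$ comparisons on average [10]. Bodini [3] recently found the exact constant for random configurations. We measure the ambiguity that arises when the features themselves must be inferred.

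**Uniqueness of ordinal representations.** Fitting a low-rank matrix to orders goes back to nonmetric factor analysis [11]. That an additive relation fixes ordinal scales up to affine maps is the principle of conjoint measurement [15], and Section 5.2 is a sampled form of it. For distance models, asymptotic uniqueness of unfolding is proved in [2], and near-optimal rates for one-dimensional ordinal embedding in [5]. We are not aware of an earlier estimate of $N$, or of a rate of the present form for a ranking problem.

**Frames.** Equiangular tight frames attain the Welch bound [19] and are optimal against erasures of numerical measurements [9, 17]. For rankings they turn out to be extremal in the opposite direction.

## 3. BACKGROUND: LOW-RANK PERMUTATIONS

Fix $n>d\ge2$ and user vectors $u_1,\dots,u_n\in\mathbb R^d$, any $d$ of which are linearly independent. We call this a *panel*. User $j$ ranks the items by the scores $X_{j,a}=\langle u_j,v_a\rangle$. The item vectors $v_1,\dots,v_m$ are drawn independently from a density with two properties:

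- **(A1)** Each score $\langle u_j,v\rangle$ has a bounded density, and so does each pair of scores of distinct users.
- **(A2)** Almost surely, $v$ has a neighborhood on which its density is bounded away from zero.

Nondegenerate Gaussians qualify, as does the uniform distribution on a cube used in the simulations of [18].

Erase item $m$ from the ranking of a fixed user $i$. A *completion* is a matrix $Y\in\mathbb R^{n\times m}$ of rank at most $d$, with no ties within a row, that agrees with $X$ on all within-row comparisons except possibly those of user $i$ involving item $m$. Up to scaling, these are the tie-free matrices of rank at most $d$ with zero hinge loss on the remaining data. Let $N$ be the number of positions that item $m$ takes in row $i$ over all completions.

## 4. THE DAMPING FACTOR OF A PANEL

We need to know how far one user's score for an item can move when the other users' scores move little. For $\tau\in\mathbb R^n_{\ge0}$, define
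$$\Phi(\tau)_j=\max\{\langle u_j,z\rangle:\ |\langle u_k,z\rangle|\le\tau_k\ \ \forall k\ne j\}
=\min\Big\{\sum_{k\ne j}|\alpha_k|\tau_k:\ u_j=\sum_{k\ne j}\alpha_ku_k\Big\}.$$
The equality is linear programming duality. The minimum is attained at a basic solution, which by general position has exactly $d$ nonzero coefficients. Hence $\Phi$ is continuous, concave, monotone and homogeneous. Moreover, $\Phi(\tau)_j=0$ exactly when at least $d$ of the $\tau_k$ with $k\neq j$ vanish. The next lemma is a standard argument from nonlinear Perron–Frobenius theory [14].

**LEMMA 1.** *There are $\kappa>1$ and $\tau>0$ with $\Phi(\tau)=\kappa\tau$. For any vector $s>0$, $\Phi(s)\ge\beta s$ implies $\kappa\ge\beta$, and $\Phi(s)\le\beta s$ implies $\kappa\le\beta$. In particular, $\kappa$ is unique.*

*Proof.* For $s_j=\|u_j\|$, the strict triangle inequality gives $\Phi(s)>s$. So the compact convex set $\{\tau\ge0:\|\tau\|_1=1,\ \Phi(\tau)\ge\tau\}$ is nonempty. The map $\tau\mapsto\Phi(\tau)/\|\Phi(\tau)\|_1$ preserves it, and Brouwer's theorem gives $\Phi(\tau)=\kappa\tau$ with $\kappa\ge1$.

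If $d$ coordinates of $\tau$ vanished, then $\Phi(\tau)_j$ would vanish wherever $\tau_j>0$. So fewer vanish, which gives $\Phi(\tau)>0$ and hence $\tau>0$.

If $\Phi(s)\ge\beta s$, scale $s$ so that $s\le\tau$ with equality at some $j$. Then $\kappa\tau_j\ge\Phi(s)_j\ge\beta\tau_j$. The other implication is symmetric. Taking $s_j=\|u_j\|$ shows that $\kappa>1$. ∎

We call $\kappa$ the *damping factor*. It is unchanged by invertible linear maps of $\mathbb R^d$ and by nonzero rescalings of the $u_j$. From now on we replace $u_j$ by $u_j/\tau_j$, which changes no ranking. The two programs then give coefficients $\alpha_{jk}$, exactly $d$ of them nonzero for each $j$, and vectors $z_j$ such that
$$u_j=\sum_{k\ne j}\alpha_{jk}u_k,\qquad\sum_{k\ne j}|\alpha_{jk}|=\kappa,\tag{1}$$
$$\langle u_j,z_j\rangle=1,\qquad|\langle u_k,z_j\rangle|\le1/\kappa\quad(k\ne j).\tag{2}$$
Our upper bound uses (1) and our lower bound uses (2).

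## 5. THEORETICAL ANALYSIS

### 5.1 The number of feasible positions

Write $\Lambda=\sqrt{2\ln\kappa\,\ln m}$.

**THEOREM 2.** *With high probability,*
$$\Lambda-C\ell^{1/4}\ln\ell\ \le\ \ln N\ \le\ \Lambda+6\ln\ell .$$
*Moreover, all feasible positions lie in an interval of length $\ell^6e^\Lambda$, and the lower bound holds even for completions that use the true user vectors.*

**COROLLARY 3.** *With high probability, determining the erased position takes $(1+o(1))\sqrt{2\log_2\kappa\,\log_2m}$ further comparisons, in the worst case over completions.*

*Proof.* Distinguishing $N$ possibilities needs $\lceil\log_2N\rceil$ binary answers, and binary search over the feasible positions attains this. ∎

Sections 5.2 and 5.3 prove the upper bound. There we condition on $v_m$ and translate all items so that $v_m=0$. By (A2), the density is bounded below on a ball $B_0$ around the origin. Constants may depend on $v_m$. They are absorbed by a spare factor of $\ell$, and dominated convergence removes the conditioning. In these two sections the *sample* is the set of items $a<m$. We put
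$$\delta=\ell^3/m,\qquad J_j=[-r\|u_j\|,\,r\|u_j\|],$$
where $r>0$ is a sufficiently small constant.

### 5.2 Completions are accurate on average

Let $D=\{\xi\in[-1,1]^{d+1}:\sum_j\xi_j=0\}$. For a tuple $g=(g_0,\dots,g_d)$ of functions on $[-1,1]$, write $G(\xi)=\sum_jg_j(\xi_j)$ and $\|g\|_1=\sum_j\int|g_j|$. Call $g$ *trivial* if $g_j(s)=\lambda s+\beta_j$ with $\sum_j\beta_j=0$. The compactness argument below is familiar from additive models [4].

**LEMMA 4.** *For $\xi$ uniform on $D$, every integrable $g$ is within $L^1$ distance $C\,\mathbb E|G(\xi)|$ of a trivial tuple.*

*Proof.* Let $\psi$ be the density of a sum of $d-1$ independent uniform variables on $[-1,1]$. Each pair $(\xi_j,\xi_k)$ has density proportional to $\psi(s+t)$ on $[-1,1]^2$. Each $\xi_j$ has density between two positive constants on $[-1,1]$.

Define $(\mathcal Tg)_j(s)=\mathbb E[G\mid\xi_j=s]$. Then $\mathcal T-I$ consists of integral operators with a bounded kernel $k(s,t)$ for which $t\mapsto k(\cdot,t)$ is continuous into $L^1$. Such operators are compact on $L^1$. By Riesz's theorem $\mathcal T$ has closed range, so
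$$\operatorname{dist}(g,\ker\mathcal T)\le C\|\mathcal Tg\|_1\le C\,\mathbb E|G|.$$

If $\mathcal Tg=0$, then $g$ is bounded and $\mathbb EG^2=\sum_j\mathbb E[g_j(\xi_j)(\mathcal Tg)_j(\xi_j)]=0$. Use $\xi_1,\dots,\xi_d$ as coordinates and apply $\partial_1\partial_2$ to $G=0$ in the sense of distributions. This gives $g_0''=0$ on $(-1,1)$. By symmetry every $g_j$ is affine, and $G=0$ then forces $g$ to be trivial. ∎

**LEMMA 5.** *Let $\sum_{j\in S}\alpha_ju_j=0$ be a nontrivial relation among $d+1$ users. Whp the following holds. Whenever continuous monotone functions $h_j$ satisfy $\sum_{j\in S}h_j(X_{j,a})=0$ on the sample, there are $\lambda$ and $\beta_j$ with $\sum_j\beta_j=0$ and*
$$\int_{3J_j}|h_j(s)-\lambda\alpha_js-\beta_j|\,ds\le C|\lambda|\delta\qquad(j\in S).$$

*Proof.* All $\alpha_j$ are nonzero. Use the coordinates $\xi_j=\alpha_j\langle u_j,v\rangle$, with $\alpha$ scaled so that $2D$ corresponds to a subset of $B_0$, and regard $h_j$ as a function of $\xi_j$. Since $r$ is small, it suffices to prove the bound on $\xi_j\in[-1,1]$.

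Let $V(g)$ be the sum of the total variations of the $g_j$ on $[-1,1]$. Let $\hat{\mathbb E}$ denote the sample average, and $\mathbb E$ the expectation under the item distribution. We claim that whp, for all continuous $g$ of bounded variation,
$$\mathbb E|G1_D|\le\hat{\mathbb E}|G1_D|+\ell^{-1/3}\big(\|g\|_1+\delta V(g)\big).\tag{3}$$
By homogeneity, consider the class $\|g\|_1+\delta V(g)\le1$. The symmetrization and contraction inequalities [12] give
$$\mathbb E\sup_g\big(\mathbb E|G1_D|-\hat{\mathbb E}|G1_D|\big)\le4\,\mathbb E\sup_g|\hat{\mathbb E}[\sigma G1_D]|,$$
where the $\sigma_a$ are independent random signs.

Cut $[-1,1]$ into equal bins of length $\Theta(\ell^2/m)$, and let $\bar g_j$ be the binwise average of $g_j$. For each coordinate and bin, count the sample points of $D$ that fall in it. By (A1) and Bernstein's inequality, the largest count has expectation $O(\ell^2)$, and the largest absolute $\sigma$-signed count has expectation $O(\ell^{3/2})$.

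The absolute bin values of $\bar g$ sum to $O(m/\ell^2)$, so $\bar g$ contributes $O(\ell^{-1/2})$. The binwise oscillations of $g$ sum to at most $1/\delta$, so $g-\bar g$ contributes $O(\ell^2/(m\delta))=O(1/\ell)$. Markov's inequality proves (3).

Now let $(\lambda s+\beta_j)_j$ be a trivial tuple nearest to $h$ in $L^1$, and let $g$ be the difference. Then $G$ vanishes on the sample. The item density is bounded below on $D$, so Lemma 4 and (3) give $\|g\|_1\le\delta V(g)$ for large $m$.

By monotonicity, $|h_j-\beta_j|\le C(|\lambda|+\|g\|_1)$ on $[-0.9,0.9]$. Since $d\ge2$, whp for each $j$ and each sign some sample item has $\pm\xi_j\in[1,1.1]$ and all other coordinates in $[-0.9,0.9]$. The equations at these items, together with monotonicity, extend the bound to $[-1,1]$. Thus $V(g)\le C(|\lambda|+\|g\|_1)$, and so $\|g\|_1\le C|\lambda|\delta$. ∎

**LEMMA 6.** *Whp, every completion has the following form after an increasing affine change of each row. On the sample, $Y_{j,a}=f_j(X_{j,a})$, where $f_j(s)=s+g_j(s)$ is continuous and increasing, and*
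$$\int_{3J_j}|g_j|\le C\delta.\tag{4}$$
*For all $a\in[m]$, including the erased item,*
$$Y_{j,a}=\sum_{k\ne j}\hat\alpha_{jk}Y_{k,a}+b_j,\qquad|\hat\alpha_{jk}-\alpha_{jk}|,\ |b_j|\le C\delta.\tag{5}$$

*Proof.* Interpolate each row on the sample by a continuous, strictly increasing $f_j$. Fix $j$, and write (1) as $\sum_{k\in S}\alpha_ku_k=0$ with $|S|=d+1$ and $\alpha_j=-1$. Since $Y$ has rank at most $d$, its rows satisfy a nontrivial relation $\sum_{k\in S}\gamma_kY_{k,\cdot}=0$. Apply Lemma 5 to $h_k=\gamma_kf_k$.

Some $h_k$ is strictly monotone, so $\lambda\ne0$. Then no $h_k$ is constant, so $\gamma_j\ne0$. Hence $f_j$ is within $C|\rho|\delta$ in $L^1(3J_j)$ of an affine function of slope $\rho=\lambda\alpha_j/\gamma_j$. This slope is positive because $f_j$ increases. Normalizing each row in this way gives (4).

After normalization, the relation among the rows in $S$ reads $\sum_k\gamma_kY_{k,a}=\gamma$ for all $a\in[m]$, with new coefficients. Apply Lemma 5 again, absorbing $\gamma$ into $h_j$. Comparing with (4) gives $\gamma_k=\lambda(\alpha_k+O(\delta))$ and $\gamma=O(|\lambda|\delta)$. Solving for $Y_{j,a}$ gives (5). ∎

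### 5.3 Large errors must spread

By (4) and monotonicity, $|g_j|\le C$ on $2J_j$. Subtracting (1) from (5), we find that every sample item with $\|v_a\|\le2r$ satisfies
$$\max_{k\ne j}|g_k(X_{k,a})|\ge\big(|g_j(X_{j,a})|-C\delta\big)/\kappa.\tag{6}$$
So each such item passes an error on to another user. The next lemma will show that these errors land in many different places.

**LEMMA 7.** *Whp the following hold for all $w\in[\ell^2/m,\ell^{-1/2}]$ and all $j$.*

*(a) For every interval $I$ of length $w$ in the $2w$-neighborhood of $J_j$, at least $cmw$ sample items have $X_{j,a}\in I$, $\|v_a\|\le2r$, and $X_{k,a}\in J_k$ for all $k\ne j$.*

*(b) Let $k\neq j$, and let $\mathcal A\subset2J_j$ and $\mathcal B\subset2J_k$ be unions of $A$ and $B$ intervals of length at most $w$. At most $C(mABw^2+(A+B)\ell)$ sample items have $X_{j,a}\in\mathcal A$ and $X_{k,a}\in\mathcal B$.*

*Proof.* Up to constants it suffices to treat dyadic intervals of length $\Theta(w)$. Over all $w$, only $O(m)$ of these are relevant.

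(a) Let $\mu<1$ be the largest absolute cosine between two users. For $s\in I$, the point $su_j/\|u_j\|^2$ has norm at most $r+o(1)$. Its $k$-th score is at most $(\mu r+o(1))\|u_k\|$ in absolute value. So a disc of small fixed radius around this point, orthogonal to $u_j$, meets the requirements. An item therefore qualifies with probability at least $cw$. Apply the Chernoff bound and a union bound.

(b) By (A1), the count is binomial with mean at most $CmABw^2$. It exceeds any $y$ of at least six times its mean with probability at most $2^{-y}$. Take a union bound over the $m^{O(A+B)}$ choices of intervals, and then over $A$ and $B$. ∎

*Proof of the upper bound in Theorem 2.* Fix a completion, normalized as in Lemma 6, and set
$$M=\max_j\max_{J_j}|g_j|\le C,\qquad\theta=1/\ell,\qquad q=\kappa/(1-3\theta).$$
For $0<t\le M$, cut the line into cells of length $\theta t$. Let $B(t)\ge1$ be the number of pairs (user $j$, cell) for which the cell contains some $s\in J_j$ with $|g_j(s)|\ge t$.

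Recall that $s+g_j(s)$ increases. If $g_j(s)\ge t$, then $g_j\ge(1-2\theta)t$ throughout the next cell to the right. If $g_j(s)\le-t$, the symmetric statement holds to the left. So at least $B(t)/2$ pairs are *full*, meaning that the cell lies in the $2\theta t$-neighborhood of $J_j$ and $|g_j|\ge(1-2\theta)t$ on all of it. By (4),
$$B(t)\,\theta t^2\le C\delta.\tag{7}$$

Suppose that $\ell^5/m\le t\le M$, and write $w=\theta t$ and $B'=B(t/q)$. Some user $j$ has $A\ge B(t)/(2n)$ full cells. Lemma 7(a) finds $cAmw$ items in them. Since $C\delta\le\theta t$, inequality (6) gives each of these items a user $k\ne j$ with $|g_k(X_{k,a})|\ge t/q$. That score lies in one of the cells counted by $B'$. Summing Lemma 7(b) over $k$,
$$cAmw\le C\big(mAB'w^2+(A+B')\ell\big).$$
By (7), $B'w\le C\delta/t=o(1)$. Also $\ell=o(mw)$. Hence $B'\ge cAmw/\ell$, which for large $m$ implies
$$B(t/q)\ge B(t)\cdot mt/\ell^5.\tag{8}$$

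If $M\ge\ell^5/m$, write $mM/\ell^5=q^y$ and apply (8) at $t=Mq^{-s}$ for $s=0,\dots,\lfloor y\rfloor$. At the final scale there are fewer than $m$ pairs in all, so
$$m\ge q^{\sum_s(y-s)}\ge q^{y^2/2}.$$
Thus $y\ln q\le\sqrt{2\ell\ln q}=\Lambda+o(1)$. In every case,
$$M\le H:=2\ell^5e^\Lambda/m.$$

For $k\ne i$, Lemma 7(a) provides sample items with scores within $\ell^2/m$ of $X_{k,m}=0$ on both sides. Their comparisons with item $m$ are preserved, so $|Y_{k,m}|\le2H$. By (5), $|Y_{i,m}|\le CH$. Since $f_i$ increases and $|g_i|\le H$ on $J_i$, row $i$ correctly compares item $m$ with every item having $|X_{i,a}|>(C+1)H$. Whp only $O(mH)=o(\ell^6e^\Lambda)$ items remain, and they do not depend on the completion. ∎

### 5.4 Constructing many completions

We now build the cascade explicitly. All $m$ items are again random. Set
$$\varepsilon=\ell^{-1/4},\qquad K=e^{\sqrt{1-\varepsilon}\,\Lambda},\qquad w=K/m,\qquad w_s=w\kappa^{-s}.$$
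Then
$$Z:=\prod_{s\ge1}\max(1,mw_s)\le\exp\Big(\frac{\ln^2K}{2\ln\kappa}\Big)=m^{1-\varepsilon}.$$

Two distinct items are *close for user $j$* if their $j$-th scores differ by at most $w$. A *path* is a sequence $a_0,j_1,a_1,\dots,j_t,a_t$ in which $a_{s-1}$ and $a_s$ are close for $j_s$, and consecutive users differ. Items may recur. Set $j_0=i$. A *chain* is a path with $j_1\ne j_0$ and $|X_{j_s,a_s}-X_{j_s,a_{s-1}}|\le w_s$ for every $s\geq1$. We allow length $t=0$.

The difficulty is that different branches of the cascade collide. The next lemma limits the collisions. Its second step adapts the removal of tangles from the study of nonbacktracking walks [7].

**LEMMA 8.** *Whp, finitely many chains start at item $m$. Moreover, for every user $k$ and every $x\in\mathbb R$, at most $Q=\exp(C\ell^{1/4}\ln\ell)$ of them have $j_t\ne k$ and $|X_{k,a_t}-x|\le w$.*

*Proof.* We repeatedly reveal items one at a time. By (A1), a new item has a given score in a given interval of length $\rho$ with probability $O(\rho)$. It meets two such conditions, for different users, with probability $O(\rho\rho')$.

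*Step 1: chains are short.* After $\lceil2\ln K/\ln\kappa\rceil$ steps we have $w_s\le1/(mK)$. Consider paths whose steps are all this small. The expected number of length $p$ with distinct items is at most $m(C/K)^p$, which is $o(1)$ for $p=\lceil2\ell/\ln K\rceil$.

If such a path repeats an item, its first repetition yields a cycle of $p\ge2$ distinct items, the last of which is constrained for two different users. The expected number of these cycles is at most $\sum_{p\ge2}(C/K)^p=o(1)$. So whp all chains have length less than some $T=O(\sqrt\ell)$.

*Step 2: short paths are unique.* Let $L=\lfloor c\ell^{1/4}\rfloor$. A *tangle* is a list of between $2$ and $2L+1$ distinct items with two properties: each item after the first is close to an earlier one, and the last is close to earlier items (possibly the same item) for two different users. Call an item *bad* if it begins a tangle. For small $c$, the expected number of tangles is at most
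$$\sum_{p\le2L+1}(CpK)^p\le m^{\varepsilon/3}.$$
So whp at most $m^{\varepsilon/2}$ items are bad.

Whp, for every user, item and $s\le T$, at most $\ell^2\max(1,mw_s)$ scores lie within $w_s$ of that item's score. Hence at most $T(n\ell^2)^TZ$ chains end at any one item. The number of items from which a chain reaches a bad item is therefore at most
$$m^{1-\varepsilon/2}e^{O(\sqrt\ell\ln\ell)}=o(m).$$
By exchangeability, whp no chain from item $m$ meets a bad item.

We claim that if $a_0$ is not bad, then two paths from $a_0$ with the same length $t\le L$ and the same endpoint coincide. Neither repeats an item, since the first repetition would give a tangle. If the second path visits items outside the first, then listing the first path followed by those items gives a tangle.

Otherwise, suppose the paths first differ after $a_s$. The second path then moves to some $a_p$ with $p>s$, indexed along the first. If $p=s+1$, it uses a different user, so $a_0,\dots,a_{s+1}$ is a tangle. If $p>s+1$, then $a_0,\dots,a_s,a_p,a_{s+1},\dots,a_{p-1}$ is a tangle. This proves the claim.

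*Step 3: chains with a common destination use few items.* For an item $b$ and a user $k$, let $\mathcal C(b,k)$ be the set of chains from item $m$ with $t<T$, $j_t\ne k$ and $|X_{k,a_t}-X_{k,b}|\le2w$. Put $R=\lceil4/\varepsilon\rceil$. If these chains use more than $RT+2$ items, we can list $R$ of them so that each contains a *new* item, one that is different from $m$ and $b$ and absent from the preceding chains.

We bound the expected number of such lists. There are $e^{O(\sqrt\ell\ln\ell)}$ choices per chain for its length, its users, and the pattern of coincidences with earlier entries, $m$ and $b$. Fix these choices. Reveal $v_m$ and $v_b$, and then the new items in order of first appearance. A new item at step $s$ contributes a factor of at most $Cmw_s$.

In each chain, the last item $a_s$ to be revealed obeys a second constraint, for a different user, relative to an item revealed before it. That item is $a_{s+1}$ if $s<t$, and $b$ if $s=t$. This gives an extra factor $Cw$. Summing over $b$ and $k$, and using $Zw\le Km^{-\varepsilon}$, the expectation is at most
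$$nm\big(e^{O(\sqrt\ell\ln\ell)}Zw\big)^R\le nm\cdot m^{-\varepsilon R/2}=o(1).$$
So whp every $\mathcal C(b,k)$ uses at most $RT+2$ items.

*Step 4: counting.* By Step 2, a chain from item $m$ is determined by its length, its endpoint, and its items at steps $L,2L,\dots$. Hence
$$|\mathcal C(b,k)|\le T(RT+2)^{\lceil T/L\rceil}\le Q.$$
Given $k$ and $x$, all the chains in the statement lie in $\mathcal C(b,k)$, where $b$ is the endpoint of any one of them. ∎

*Proof of the lower bound in Theorem 2.* Let $\phi(y)=\max(0,1-|y|)$. Give a chain $\omega$ from item $m$ the weight
$$W(\omega)=\prod_{s=1}^t\langle u_{j_s},z_{j_{s-1}}\rangle\,\phi\Big(\frac{X_{j_s,a_s}-X_{j_s,a_{s-1}}}{w_s}\Big).$$
By (2), $|W(\omega)|\le\kappa^{-t}$. Define vectors $e_a$ and functions $F_k$ by
$$e_a=\sum_{\omega:\,a_t=a}W(\omega)\,z_{j_t},\qquad
F_k(x)=\sum_{\omega:\,j_t\ne k}W(\omega)\langle u_k,z_{j_t}\rangle\,\phi\Big(\frac{x-X_{k,a_t}}{w_{t+1}}\Big).$$
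Each term of $F_k$ has Lipschitz constant at most $\kappa^{-t-1}/w_{t+1}=1/w$. By Lemma 8, $F_k$ is $(Q/w)$-Lipschitz.

We claim that
$$\langle u_k,e_a\rangle=F_k(X_{k,a})+\mathbb I\{(k,a)=(i,m)\}.\tag{9}$$
Chains with $a_t=a$ and $j_t\ne k$ contribute equally to both sides. A chain with $a_t=a$ and $j_t=k$ contributes $W(\omega)$ to the left side. If $t\ge1$, this equals the term of $F_k(X_{k,a})$ indexed by $\omega$ with its last step removed, and every remaining nonzero term of $F_k(X_{k,a})$ arises exactly once in this way. The case $t=0$ gives the indicator. This proves (9).

For $0\le h\le w/(2Q)$, let
$$Y^h_{k,a}=\langle u_k,v_a+he_a\rangle.$$
This matrix has rank at most $d$. The map $x\mapsto x+hF_k(x)$ has slopes in $[1/2,3/2]$. By (9), $Y^h$ is obtained by applying these maps to the rows of $X$ and then adding $h$ to the entry $(i,m)$. So it preserves all comparisons that were not erased.

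At $h=w/(2Q)$, item $m$ has overtaken in row $i$ every item $b$ with $0<X_{i,b}-X_{i,m}<w/(3Q)$. By (A2) and the Chernoff bound, conditionally on $v_m$, whp there are at least $K/(Q\ell)$ such items. The entries of $Y^h$ are affine in $h$ and the other items stay strictly ordered, so item $m$ overtakes them one at a time. Every intermediate position is therefore feasible, and
$$\ln N\ge\ln K-\ln Q-\ln\ell\ge\Lambda-C\ell^{1/4}\ln\ell.\qquad∎$$

### 5.5 The best and worst panels

Theorem 2 reduces the comparison of panels to that of their damping factors. An *equiangular tight frame* is a family of unit vectors with $\sum_ju_ju_j^T=(n/d)I$ and all $|\langle u_j,u_k\rangle|$, $j\neq k$, equal. The common value is necessarily $\mu_0=\sqrt{(n-d)/(d(n-1))}$.

**THEOREM 9.** *Every panel satisfies*
$$\max\Big(1,\frac d{n-d}\Big)\le\kappa\le\sqrt{\frac{d(n-1)}{n-d}}.$$
*In particular, $\kappa=d$ when $n=d+1$. A panel attains the upper bound exactly when it is an equiangular tight frame, up to an invertible linear map and rescalings. The lower bound is the infimum over panels whenever $n-d$ divides $d$ or $n\ge2d$.*

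*Proof.* For the upper bound we use the trace argument behind the Welch bound [1, 19]. Let $U$ have rows $u_j^T$, let $P$ be the orthogonal projection onto its column space, and let $\Gamma_{k,j}=\langle u_k,z_j\rangle$. Then $P\Gamma=\Gamma$, so by (2),
$$n^2=(\operatorname{tr}P\Gamma)^2\le d\|\Gamma\|_F^2\le d\big(n+n(n-1)/\kappa^2\big).$$
This rearranges to $\kappa\le1/\mu_0$. Equality forces $\Gamma=(n/d)P$, with all off-diagonal entries equal to $\pm1/\kappa$. Since $P$ is the Gram matrix of the tight frame $(U^TU)^{-1/2}u_j$, a multiple of that frame is an equiangular tight frame. Conversely, for such a frame the choice $z=u_j/\mu_0$ gives $\Phi(\mathbf1)\ge\mathbf1/\mu_0$, and Lemma 1 applies.

For the lower bound, consider the matrix $(\alpha_{jk})$ with zero diagonal. By (1), it fixes the $d$ columns of $U$, and all its eigenvalues have modulus at most $\kappa$. Its trace is zero, so $d\le(n-d)\kappa$.

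If $p=d/(n-d)$ is an integer, split $\mathbb R^d$ into $n-d$ complementary subspaces of dimension $p$. In each, take $p+1$ spanning vectors that sum to zero. Every vector is then minus the sum of $p$ others, and any $n-1$ of the vectors span $\mathbb R^d$. A small perturbation into general position therefore has $\Phi(\mathbf1)\le(p+\eta)\mathbf1$, with $\eta$ as small as we like. By Lemma 1, $\kappa\le p+\eta$.

Finally, adding users cannot increase $\kappa$. Indeed, restricting the eigenvector $\tau$ to a smaller panel gives $\Phi(\tau)\ge\kappa\tau$ there. So the case $n=2d$ settles all $n\ge2d$. ∎

**Remark.** Thus $2d$ users are necessary and sufficient for the coefficient of $\sqrt{\ln m}$ to be arbitrarily small. For six users in rank three, the diagonals of the icosahedron are the worst panel, with $\kappa=\sqrt5$, while three pairs of nearly identical users approach $\kappa=1$. Intuitively, a near-twin feels almost all of any change in its partner's scores, so the cascade is barely damped and soon runs out of room.

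## 6. CONCLUSION

We determined, with a sharp constant in the exponent, how much freedom a single missing item retains in a low-rank family of permutations. For every fixed panel, this freedom exceeds every power of $\log m$ and is smaller than every power of $m$. To leading order, its logarithm does not depend on the item distribution or on which user skipped the item. It depends on the panel only through the damping factor.

These results are asymptotic in $m$, with error terms that are not uniform over panels, and they count possible positions rather than probable ones. This suggests three directions for further work: i) letting $n$ grow with $m$, to find when $N$ becomes bounded; ii) determining how many of the feasible positions carry most of the posterior probability; iii) finding the infimum of $\kappa$ for the remaining values $d<n<2d$.
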